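# Channel Testing with Conjugate Queries: Tight Bounds for Large Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenthal, Aaronson, Subramanian, Datta and Gur showed that $O(d_{\rm out}^4/\varepsilon^4)$ queries to a channel and its complex conjugate suffice to certify it in ACID distance (the trace distance between Choi states), whatever its input dimension. Their algorithm works equally well when the target is a second blackbox. We ask what a description of the target is worth in this model, and find that the answer depends on adaptivity.

Suppose that $\varepsilon$ is below a universal constant and that the input dimension exceeds a fixed polynomial in $d_{\rm out}/\varepsilon$. Then testing equality of two unknown channels takes $\Theta(d_{\rm out}^4/\varepsilon^4)$ queries, adaptive or not. Testing identity to a worst-case known channel takes $\Theta(d_{\rm out}^4/(\varepsilon^4\log^2 d_{\rm out}))$ non-adaptive queries, but only $\Theta(d_{\rm out}^2/\varepsilon^4)$ adaptive ones. We also show that the largest tolerance achievable without dependence on the input dimension is $\Theta(\varepsilon^2/d_{\rm out}^2)$. The same bounds hold without conjugate queries for channels promised to be real. The upper bounds hold for every input dimension.

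## 1 Introduction

Two basic problems in property testing are *identity testing* (or *certification*), which compares an unknown object with a fully described target, and *equality testing*, which compares two unknown objects. The gap between them measures how useful the description is. For distributions on $d$ points and constant accuracy, they take $\Theta(\sqrt d)$ and $\Theta(d^{2/3})$ samples respectively [Pan08, CDVV14]. For $d$-dimensional quantum states with entangled measurements, both take $\Theta(d/\varepsilon^2)$ copies [OW15, BOW19].

Here we study this gap for channels $\mathcal M:\mathbb C^{d_{\rm in}\times d_{\rm in}}\to\mathbb C^{d_{\rm out}\times d_{\rm out}}$. Rosenthal, Aaronson, Subramanian, Datta and Gur [RAS+24] developed channel testing in the *average-case imitation diamond (ACID)* norm
$$\|\mathcal L\|_J=\|(\mathcal L\otimes\mathcal I)\Phi_{d_{\rm in}}\|_1,$$
where $\Phi_k$ is the maximally entangled state on $\mathbb C^k\otimes\mathbb C^k$. They observed that $O(d_{\rm in}d_{\rm out}/\varepsilon^2)$ queries suffice for both problems.

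They also removed the dependence on $d_{\rm in}$ by allowing queries to the *conjugate channel* $\overline{\mathcal M}(X)=\mathcal M(X^\top)^\top$, in analogy with a model for states due to King, Wan and McClean [KWM24]. In this model, $O(d_{\rm out}^4/\varepsilon^4)$ non-adaptive queries certify any target [RAS+24, Theorem 1.10]. The algorithm estimates overlaps such as that between $(\mathcal M\otimes\overline{\mathcal M})\Phi_{d_{\rm in}}$ and $\Phi_{d_{\rm out}}$, a quantity familiar from the work of Hayden and Winter [HW08]. We know of no later improvement to this bound, and no matching lower bound.

That algorithm needs only blackbox access to the target and its conjugate. Can a tester do better by reading the target's description? We answer this by determining, up to constant factors, the best bounds that are independent of $d_{\rm in}$.

All testers below may use ancillae and entanglement across queries, and must succeed with probability at least $2/3$. A *non-adaptive* tester makes all of its queries in parallel. Unless stated otherwise, a tester may query the conjugate of each unknown channel. We always take $d_{\rm out}\ge2$ and $0<\varepsilon\le1$. Our lower bounds need a further assumption.

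**Definition 1.1 (Large-input regime).** The parameters are in the *large-input regime* if $\varepsilon\le\varepsilon_0$ and $d_{\rm in}\ge(d_{\rm out}/\varepsilon)^c$, where $\varepsilon_0>0$ is a sufficiently small universal constant and $c$ is a sufficiently large one.

For fixed $\varepsilon$, this asks that the input have a large constant times as many qubits as the output.

### 1.1 Certification with and without adaptivity

To *certify* $\mathcal N$ is to decide whether $\mathcal M=\mathcal N$ or $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$. Our first result improves the dependence on $d_{\rm out}$ quadratically.

**Theorem 1.2 (Adaptive certification).** *Every channel $\mathcal N$ can be certified with $O(d_{\rm out}^2/\varepsilon^4)$ adaptive queries to $\mathcal M$ and $\overline{\mathcal M}$. In the large-input regime, $\Omega(d_{\rm out}^2/\varepsilon^4)$ such queries are necessary when $\mathcal N$ is the completely depolarizing channel.*

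A query to $\mathcal M$ prepares its Choi state, and a query to $\overline{\mathcal M}$ implements a measurement whose effect is proportional to the same matrix. Between the two we insert a filter that damps the large eigenvalues of the target's Choi state. The resulting statistic is a $\chi^2$-type divergence, as in optimal identity testers for distributions and states [ADK15, BOW19].

The filter acts on the output of one query and the input of the next. Parallel queries can recover only a small part of its benefit.

**Theorem 1.3 (Non-adaptive certification).** *Every channel $\mathcal N$ can be certified with*
$$O\left(\frac{d_{\rm out}^4}{\varepsilon^4\log^2 d_{\rm out}}\right)$$
*non-adaptive queries to $\mathcal M$ and $\overline{\mathcal M}$. In the large-input regime, there is a channel $\mathcal N$ for which this is optimal among non-adaptive testers, up to a constant factor.*

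Thus, for fixed small $\varepsilon$, adaptivity gives a nearly quadratic advantage on this target. A parallel tester pays in variance for the eigenvalues that it keeps, and in success probability for those that it filters. It gains the factor $\log^2d_{\rm out}$ by placing its cutoff at a scale where the spectrum has little mass. The hard target spreads its mass over all scales: it keeps a random number of input qubits, depolarizes the rest, and applies a Clifford unitary named by another part of the input.

For comparison, Harrow, Hassidim, Leung and Watrous [HHLW10] showed that adaptivity can be necessary for *perfect* discrimination of two channels. For channel tomography it gives no asymptotic advantage, in either ACID or diamond distance [CO26].

### 1.2 Equality testing and tolerant testing

Without a description of the target, neither saving is possible.

**Theorem 1.4 (Equality testing).** *Deciding whether $\mathcal M_1=\mathcal M_2$ or $\|\mathcal M_1-\mathcal M_2\|_J\ge\varepsilon$ takes $O(d_{\rm out}^4/\varepsilon^4)$ non-adaptive queries to the two channels and their conjugates. In the large-input regime, $\Omega(d_{\rm out}^4/\varepsilon^4)$ queries are necessary even with adaptivity.*

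The upper bound is the algorithm of [RAS+24]. For the lower bound we give both channels a common random component with large eigenvalues, which the tester cannot locate and so cannot filter. Shared heavy elements play the same role in classical lower bounds [Val11, CDVV14].

Our methods also address tolerant testing, which [RAS+24] listed as an open problem.

**Theorem 1.5 (Threshold for tolerant testing).** *Consider deciding whether $\|\mathcal M-\mathcal N\|_J\le\delta$ or $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$ with queries to $\mathcal M$ and $\overline{\mathcal M}$. There is a universal constant $c'$ such that:*

- *If $\delta\le\varepsilon^2/(2d_{\rm out}^2)$, then $O(d_{\rm out}^4/\varepsilon^4)$ non-adaptive queries suffice for every $\mathcal N$.*
- *If $c'\varepsilon^2/d_{\rm out}^2\le\delta<\varepsilon$, then in the large-input regime $d_{\rm in}^{\Omega(1)}$ adaptive queries are necessary when $\mathcal N$ is completely depolarizing.*

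| Task | Non-adaptive | Adaptive |
|---|---|---|
| Certification | $\Theta\big(d_{\rm out}^4/(\varepsilon^4\log^2d_{\rm out})\big)$ | $\Theta(d_{\rm out}^2/\varepsilon^4)$ |
| Equality testing | $\Theta(d_{\rm out}^4/\varepsilon^4)$ | $\Theta(d_{\rm out}^4/\varepsilon^4)$ |
| Tolerant testing, $\delta\ge c'\varepsilon^2/d_{\rm out}^2$ | $d_{\rm in}^{\Omega(1)}$ | $d_{\rm in}^{\Omega(1)}$ |

*Table 1: Worst-case query complexity in ACID distance with conjugate queries, in the large-input regime.*

The lower bounds share one mechanism. Against our random channels, a tester learns essentially only from pairs of queries, one conjugated and one not, whose inputs are maximally entangled on a large register. By monogamy, $n$ queries contain at most about $n/2$ such pairs, even in superposition. Theorem 4.3 makes this precise and reduces the analysis to a matrix inequality on two queries. That inequality is modelled on the channel-extension bounds of quantum metrology [FI08, DKG12].

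### 1.3 Consequences for the standard query model

Call $\mathcal M$ *real* if $\overline{\mathcal M}=\mathcal M$. For example, a circuit of Hadamard and Toffoli gates followed by a partial trace is real.

**Corollary 1.6 (Real channels).** *Theorems 1.2–1.5 also hold without conjugate queries if all channels are promised to be real, with different universal constants and with suitable real targets in the lower bounds.*

The promise cannot be dropped.

**Proposition 1.7 (Certification without conjugates).** *In the large-input regime, certifying the completely depolarizing channel requires $d_{\rm in}^{\Omega(1)}$ adaptive queries to $\mathcal M$ alone.*

A lower bound of $\Omega(d_{\rm in}/\varepsilon^2)$ was known for ancilla-free, non-adaptive testers [RAS+24]. Ghosh, Jackson and Datta [GJD26] proved an adaptive $\Omega(d_{\rm in}d_{\rm out}/\varepsilon^2)$ bound in diamond distance, but their hard instances are only $\varepsilon/d_{\rm in}$ from the target in ACID distance.

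Conjugate queries are also known to give exponential advantages for other tasks. Tang, Wright and Zhandry [TWZ25] showed this for unitary oracles. Subramanian, Kwon and Jiang [SKJ26] showed it for estimating transfer matrix entries with limited parallel access, where they also obtained a tight $\varepsilon^{-4}$ scaling.

### 1.4 Open problems

**Smaller inputs.** Our lower bounds say nothing when $d_{\rm in}$ is comparable to $d_{\rm out}$, and we have not optimized $c$. Is the adaptive complexity $\Theta(\min\{d_{\rm in}d_{\rm out}/\varepsilon^2,\ d_{\rm out}^2/\varepsilon^4\})$ for all dimensions?

**Adaptivity without a promise.** Does adaptivity polynomially reduce the worst-case complexity of ACID certification when the channel is complex and its conjugate is unavailable?

## 2 Preliminaries

Random variables are in boldface, logarithms are base 2, and $\|\cdot\|$ is the operator norm. A bar denotes entrywise conjugation. From now on $d=d_{\rm out}$ and $D=d\,d_{\rm in}$.

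### 2.1 Choi operators

We use the unnormalized Choi operator $C_{\mathcal L}=\sum_{i,j}\mathcal L(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. It acts on an output register $\mathsf O$ and an input register $\mathsf Q$, and $\|\mathcal L\|_J=\|C_{\mathcal L}\|_1/d_{\rm in}$. Call an operator $X$ on $\mathsf{OQ}$ *normalized* if $\operatorname{tr}_{\mathsf O}X=I$. We identify channels with normalized PSD operators. For a channel, $C_{\overline{\mathcal M}}=\overline{C_{\mathcal M}}$.

Averaging over Weyl operators on any register $\mathsf O$ shows that every PSD operator $Y$ satisfies
$$Y\preceq\dim(\mathsf O)\cdot I_{\mathsf O}\otimes\operatorname{tr}_{\mathsf O}Y.\tag{1}$$
In particular $\|C_{\mathcal M}\|\le d$. Writing $|W\rangle\!\rangle=\sum_{i,j}W_{ij}|ij\rangle$, we have
$$(X\otimes\overline Y)|W\rangle\!\rangle=|XWY^\dagger\rangle\!\rangle.\tag{2}$$

A channel can be *padded* to larger dimensions. Measure whether the input lies in a coordinate subspace of the original dimension. If it does, apply the channel and embed its output, and otherwise output $|0\rangle\langle0|$. Padding commutes with conjugation, and a padded query costs one original query with fixed pre- and post-processing. If the input dimension at most doubles, ACID distances are multiplied by a factor in $[1/2,1]$.

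### 2.2 Query models for channel testers

We use the ancilla-assisted, coherent testers of [RAS+24, Section 2.3]. By inserting dummy queries, we may assume at a constant-factor cost that the available oracles are queried in a fixed cyclic order. We call the registers $\mathsf O_i\mathsf Q_i$ of the $i$th query *slot $i$*.

Every $n$-query tester, randomized or not, has the following description [GW07, CDP09]. There are operators $0\preceq T\preceq\Gamma$ such that the tester accepts with probability $\operatorname{tr}(T\bigotimes_iX_i)$ when slot $i$ holds the channel $X_i$. Moreover
$$\Gamma=I_{\mathsf O_n}\otimes\Gamma_n,\qquad\operatorname{tr}_{\mathsf Q_j}\Gamma_j=I_{\mathsf O_{j-1}}\otimes\Gamma_{j-1}\quad(j\ge2),\qquad\operatorname{tr}\Gamma_1=1,$$
where $\Gamma_j\succeq0$ acts on $\mathsf Q_j$ and the first $j-1$ slots. For a non-adaptive tester, $\Gamma$ is the identity on all outputs tensored with a state on all inputs.

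For an operator $Y$ on a set $U$ of slots, define $\operatorname{tr}_\star Y$ as follows.

- For adaptive testers, trace out the output of the last slot in $U$.
- For non-adaptive testers, trace out the outputs of all slots in $U$.

Tracing out slots from last to first gives two facts, valid for all normalized $X_i$, positive or not:

**(T1)** $\operatorname{tr}(\Gamma\bigotimes_iX_i)=1$.

**(T2)** $\operatorname{tr}\big(\Gamma\,(Y\otimes\bigotimes_{i\notin U}X_i)\big)$ depends on $Y$ only through $\operatorname{tr}_\star Y$.

### 2.3 Gaussian matrices and cumulants

A *Gaussian matrix* has independent standard complex Gaussian entries. If $\mathbf G$ is Gaussian with at most $k$ rows and at most $k$ columns, then
$$\Pr(\|\mathbf G\|^2>18k)\le2e^{-k/2}.\tag{3}$$
This follows by treating real and imaginary parts separately, since a real standard Gaussian $k\times k$ matrix has norm above $2\sqrt k+u$ with probability at most $e^{-u^2/2}$ [DS01, Theorem II.13]. We also use that a $\chi^2$ variable with $k$ degrees of freedom lies in $[2k/3,2k]$ except with probability $2e^{-\Omega(k)}$.

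Given random operators $\mathbf X_i$ on the slots, let $R_U=\mathbb E\bigotimes_{i\in U}\mathbf X_i$. Write $R=R_{[n]}$ and $R_{-U}=R_{[n]\setminus U}$. The *cumulants* $\kappa_U$ are defined recursively by
$$R_U=\sum_{\text{partitions }\mathcal U\text{ of }U}\kappa_{\mathcal U},\qquad\text{where }\kappa_{\mathcal U}=\bigotimes_{V\in\mathcal U}\kappa_V.\tag{4}$$
Their entries are ordinary joint cumulants. Hence they are multilinear, they add over independent summands, and for Gaussian variables they vanish beyond order two.

## 3 Upper bounds for arbitrary channels

### 3.1 Certification from a weighted inner product

For a PSD operator $W$ on $\mathsf{OQ}$ and Hermitian $X,Y$, let
$$\langle X,Y\rangle_W=\frac1D\operatorname{tr}(WXWY).$$
This is a symmetric positive semidefinite bilinear form. An experiment *implements $W$ with overhead $\beta$* if, for all channels $\mathcal M_1,\mathcal M_2$, it queries $\mathcal M_1$ and $\overline{\mathcal M_2}$ once each and succeeds with probability $\langle C_{\mathcal M_1},C_{\mathcal M_2}\rangle_W/\beta$.

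Fix the target $\mathcal N$, and let $C=C_{\mathcal N}$ and $W_0=(I+dC)^{-1/2}$.

**Lemma 3.1.** *Suppose that $W\succeq W_0$, that $\langle C,C\rangle_W\le\mu/d^2$ with $\mu\ge1$, and that some experiment implements $W$ with overhead $\beta$. Then $O(1+\beta\mu d^2/\varepsilon^4)$ independent runs of it suffice to certify $\mathcal N$.*

*Proof.* Let $X=C_{\mathcal M}$, $\Delta=X-C$ and $s=\langle\Delta,\Delta\rangle_W$. The operator $\Sigma=I+dC$ has trace $2D$. By Hölder's inequality, as in the usual comparison of trace distance with $\chi^2$ divergence [TKR+10],
$$\|\Delta\|_1^2\le\operatorname{tr}(\Sigma)\,\|\Sigma^{-1/4}\Delta\Sigma^{-1/4}\|_2^2=2D^2\langle\Delta,\Delta\rangle_{W_0}\le2D^2s.$$
The last step replaces one factor of $W_0$ by $W$ at a time. So $s=0$ if $\mathcal M=\mathcal N$, and $s\ge s_0:=\varepsilon^2/(2d^2)$ if $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$.

Run the experiment $m$ times on $(\mathcal M,\mathcal M)$ and $m$ times on $(\mathcal M,\mathcal N)$, obtaining success frequencies $\mathbf f_1$ and $\mathbf f_2$. The estimator $\mathbf s=\beta\mathbf f_1-2\beta\mathbf f_2+\langle C,C\rangle_W$ has mean $s$. By Cauchy–Schwarz,
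$$\operatorname{Var}\mathbf s\le\frac\beta m\big(\langle X,X\rangle_W+4\langle X,C\rangle_W\big)\le\frac{8\beta}m\Big(\frac\mu{d^2}+s\Big).$$
Accept if $\mathbf s\le s_0/2$. In either case an error requires $|\mathbf s-s|\ge\max(s,s_0)/2$. By Chebyshev's inequality this has probability at most
$$\frac{32\beta}m\Big(\frac\mu{d^2s_0^2}+\frac1{s_0}\Big)=O\Big(\frac{\beta\mu d^2}{m\varepsilon^4}\Big).\qquad\square$$

### 3.2 Upper bound with adaptivity

> **Algorithm 1: Sequential experiment for $0\preceq W\preceq I$**
> 1. Query $\mathcal M_1$ to prepare $C_{\mathcal M_1}/d_{\rm in}$ on $\mathsf{OQ}$.
> 2. Measure with Kraus operators $W$ and $\sqrt{I-W^2}$. Fail on the second outcome.
> 3. Apply $\overline{\mathcal M_2}$ to $\mathsf Q$, obtaining $\mathsf O'$.
> 4. Measure $(\Phi_d,I-\Phi_d)$ on $\mathsf{OO}'$. Succeed on the first outcome.

*Proof of the upper bound in Theorem 1.2.* Every operator $Y$ on $\mathsf{OQ}$ satisfies
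$$\operatorname{tr}\big(\Phi_d\,(\mathcal I\otimes\overline{\mathcal M_2})(Y)\big)=\frac1d\operatorname{tr}(YC_{\mathcal M_2}).$$
Indeed, for $Y=A\otimes|i\rangle\langle j|$ both sides equal $\operatorname{tr}(A\,\mathcal M_2(|j\rangle\langle i|))/d$. Taking $Y=WC_{\mathcal M_1}W/d_{\rm in}$ shows that Algorithm 1 implements $W$ with overhead 1. Furthermore
$$\langle C,C\rangle_{W_0}=\frac1D\operatorname{tr}\big(C^2(I+dC)^{-1}\big)\le\frac{\operatorname{tr}C}{Dd}=\frac1{d^2}.$$
Now apply Lemma 3.1 with $W=W_0$ and $\beta=\mu=1$. $\square$

### 3.3 Upper bounds without adaptivity

View $|W\rangle\!\rangle$ as a vector on $\mathsf{OQO}'\mathsf Q'$, and let $\nu(W)$ be the sum of its Schmidt coefficients across the cut $\mathsf{OO}':\mathsf{QQ}'$. Then $\nu$ is a norm and $\nu(I)=\sqrt D$. There are at most $d^2$ coefficients, so $\nu(Y)\le d\|Y\|_2$ for all $Y$.

**Lemma 3.2.** *Every nonzero PSD operator $W$ can be implemented non-adaptively with overhead $\nu(W)^2/D$.*

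*Proof.* Let $|W\rangle\!\rangle=\sum_k\sigma_k|o_k\rangle_{\mathsf{OO}'}|z_k\rangle_{\mathsf{QQ}'}$ be a Schmidt decomposition, and write $\nu=\nu(W)$. Prepare $\sum_k\sqrt{\sigma_k/\nu}\,|\overline{z_k}\rangle|k\rangle$. Apply $\mathcal M_1\otimes\overline{\mathcal M_2}$ to the first factor, and project onto $\sum_k\sqrt{\sigma_k/\nu}\,|o_k\rangle|k\rangle$. The success probability is
$$\frac1{\nu^2}\sum_{k,l}\sigma_k\sigma_l\langle o_k|(\mathcal M_1\otimes\overline{\mathcal M_2})(|\overline{z_k}\rangle\langle\overline{z_l}|)|o_l\rangle=\frac1{\nu^2}\langle\!\langle W|C_{\mathcal M_1}\otimes\overline{C_{\mathcal M_2}}|W\rangle\!\rangle.$$
By (2), this equals $D\langle C_{\mathcal M_1},C_{\mathcal M_2}\rangle_W/\nu^2$. $\square$

*Proof of the upper bound in Theorem 1.3.* The eigenvalues $\lambda_i$ of $dC$ sum to $D$. Let $\boldsymbol\lambda$ be $\lambda_i$ with probability $\lambda_i/D$, and define
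$$h(\tau)=\mathbb E\min(\boldsymbol\lambda/\tau,\ \tau/\boldsymbol\lambda).$$
Summing two geometric series gives $\sum_{k\in\mathbb Z}h(2^k)\le4$. The interval $[d^{1/2},d^{3/2}]$ contains at least $\lfloor\log d\rfloor$ powers of two. So it contains some $\tau$ with $h:=h(\tau)\le4/\lfloor\log d\rfloor$.

Let $W$ equal $I$ on the eigenspaces with $\lambda_i\le\tau$, and $W_0$ on the others. Then $W_0\preceq W\preceq I$, and
$$d^2\langle C,C\rangle_W\le1+\mathbb E[\boldsymbol\lambda\,1_{\boldsymbol\lambda\le\tau}]\le1+\tau h=:\mu.$$
Also
$$\|I-W\|_2^2\le|\{i:\lambda_i>\tau\}|=D\,\mathbb E[\boldsymbol\lambda^{-1}1_{\boldsymbol\lambda>\tau}]\le Dh/\tau.$$
By Lemma 3.2 and the triangle inequality for $\nu$, the overhead is $\beta\le2+2d^2h/\tau$. Therefore
$$\beta\mu\le2(1+2d^{3/2}h+d^2h^2)=O(d^2/\log^2d).$$
Apply Lemma 3.1, performing all runs in parallel. $\square$

*Proof of the upper bounds in Theorems 1.4 and 1.5.* For $W=I$, Lemma 3.2 has overhead 1 and is the experiment of [RAS+24]. Let $\Delta=C_{\mathcal M_1}-C_{\mathcal M_2}$. Then $\langle\Delta,\Delta\rangle_I$ is a linear combination of three success probabilities with coefficients $1,-2,1$. It can therefore be estimated to within $\varepsilon^2/(5d^2)$ using $O(d^4/\varepsilon^4)$ parallel queries. Since $\|\Delta\|_1^2/D\le\|\Delta\|_2^2\le d\|\Delta\|_1$, we have
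$$\|\mathcal M_1-\mathcal M_2\|_J^2/d^2\le\langle\Delta,\Delta\rangle_I\le\|\mathcal M_1-\mathcal M_2\|_J.$$
So the estimate distinguishes distance at most $\varepsilon^2/(2d^2)$ from distance at least $\varepsilon$. $\square$

## 4 Proof that only pairs of queries matter

In this section $\varepsilon$ is below a small universal constant. The input register is $\mathsf Q=\mathsf{AB}$, where $\mathsf A$ and $\mathsf B$ have dimensions $a$ and $b$. We fix an $n$-query tester satisfying
$$nd\le b^{c_1},\tag{5}$$
where $c_1>0$ is a sufficiently small universal constant. A quantity is *negligible* if its absolute value is at most $(nd)^{O(1)}/\sqrt b$, with a universal exponent. Since $d\ge2$, a small enough $c_1$ makes each negligible quantity below as small a constant as we wish.

### 4.1 The random channels

Let $\Pi(Y)=Y-(I_{\mathsf O}/d)\otimes\operatorname{tr}_{\mathsf O}Y$. This is the orthogonal projection onto operators with zero partial trace. It commutes with conjugation, and it at most doubles the operator and trace norms, also when tensored with an identity map. We use two kinds of random perturbation.

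**A flat perturbation.** Let $p=(24\varepsilon/d)^2$ and $\mathbf Z=\Pi(\mathbf G+\mathbf G^\dagger)/\sqrt{2D}$, where $\mathbf G$ is a $D\times D$ Gaussian matrix. The variable $D\|\mathbf Z\|_2^2$ is $\chi^2$ with $D^2(1-d^{-2})$ degrees of freedom. Together with (3), this gives $\|\mathbf Z\|_2^2\ge D/2$ and $\|\mathbf Z\|\le12$ except with probability $e^{-\Omega(D)}$. In that case $\|\mathbf Z\|_1\ge D/24$, so
$$\|\sqrt p\,\mathbf Z\|\le288\varepsilon/d,\qquad\|\sqrt p\,\mathbf Z\|_1\ge\varepsilon d_{\rm in}.\tag{6}$$

**A spiked perturbation.** For $d/d_{\rm in}\le q\le10^{-4}$, let
$$r=\lceil72^2q\,d_{\rm in}/d\rceil,\qquad\gamma=\sqrt{q\,d_{\rm in}/(rd)}.$$
Then $r\le d_{\rm in}/d$ and $1/73\le\gamma\le1/72$. Let $\mathbf Y=(\gamma/d_{\rm in})\,\Pi(\mathbf G\mathbf G^\dagger)$, where now $\mathbf G$ is a $D\times r$ Gaussian matrix.

The partial trace $\operatorname{tr}_{\mathsf O}\mathbf G\mathbf G^\dagger$ equals $\mathbf G'\mathbf G'^\dagger$ for a $d_{\rm in}\times dr$ Gaussian matrix $\mathbf G'$. Except with probability $e^{-\Omega(d_{\rm in})}$, its norm is at most $18d_{\rm in}$ and its trace is at most $2rD$. In that case
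$$\mathbf Y\succeq-\frac I{4d},\qquad\|\mathbf Y\|_1\le4\gamma rd\le300\,q\,d_{\rm in}.\tag{7}$$
We also allow $q=0$, meaning $\mathbf Y=0$.

**Definition 4.1 (Ensemble).** An *ensemble* is specified by a channel $C\succeq I/(2d)$ on $\mathsf{OA}$, a value of $q$, and vectors $s_1,\dots,s_n\in\mathbb R_{\ge0}^2$ of length at most 1. Sample $\mathbf Y$ and two copies $\mathbf Z_1,\mathbf Z_2$ of $\mathbf Z$ independently. Let $\mathbf X_i$ be
$$C\otimes I_{\mathsf B}+\mathbf Y+\sqrt p\,(s_{i1}\mathbf Z_1+s_{i2}\mathbf Z_2),$$
conjugated if the $i$th query is a conjugate query.

The *good event* is that (7) holds, and that (6) holds for each of $\mathbf Z_1$, $\mathbf Z_2$ and $(\mathbf Z_1-\mathbf Z_2)/\sqrt2$. Each $\mathbf X_i$ is always normalized. On the good event $\mathbf X_i\succeq I/(8d)$, so it is a channel. The *acceptance probability on the ensemble* is the tester's acceptance probability conditioned on the good event.

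We now compute the cumulants. Let $E$ be the set of pairs of slots of which exactly one is conjugated. For any pair $e=\{i,j\}$, let $\Phi_e$ denote $\Phi_b$ on $\mathsf B_i\mathsf B_j$, and put
$$q_e=q+p\,(s_i\cdot s_j)\in[0,1/8],\qquad\Omega=(\Phi_d-I/d^2)\otimes\Phi_a,$$
where $\Omega$ acts on $\mathsf O_i\mathsf O_j\mathsf A_i\mathsf A_j$.

The perturbations have mean zero, so $\kappa_{\{i\}}$ is $C\otimes I$ or $\overline C\otimes I$. For a Gaussian vector $\mathbf g$, Wick's formula says that $\mathbb E(\mathbf g\mathbf g^\dagger)^{\otimes k}$ is the sum of all permutations of the $k$ factors. By (4), the $k$th cumulant of $\mathbf g\mathbf g^\dagger$ is then the sum of the $k$-cycles. Hence $\mathbf Y$ has $q$ times the covariance of $\mathbf Z$, which is $(\Pi\otimes\Pi)(\mathrm{SWAP})/D$.

Conjugating a slot transposes it, and the partial transpose of $\mathrm{SWAP}/D$ is $\Phi_D$. Therefore
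$$\kappa_e=\begin{cases}q_e\,\Omega\otimes\Phi_e&e\in E,\\ q_e\,(\Pi\otimes\Pi)(\mathrm{SWAP})/D&e\notin E.\end{cases}\tag{8}$$
Only $\mathbf Y$ contributes when $|U|=k\ge3$. A partially transposed permutation has operator norm at most its Frobenius norm $D^{k/2}$, so
$$\|\kappa_U\|\le r\,(2/d_{\rm in})^k(k-1)!\,D^{k/2}\le(k-1)!\,(2d)^kD^{1-k/2}.$$

Define the *weight* of $U$ to be $w(U)=d^{|U|}\|\kappa_U\|$. Singletons and members of $E$ have weight at most $d^2$. Call all other nonempty sets *minor*. Their total weight is
$$\eta\le\frac{2n^2d^2}D+\sum_{k\ge3}(2nd^2)^kD^{1-k/2},\tag{9}$$
which is negligible.

**Lemma 4.2.** *For every ensemble:*

1. *Every $R_U$ is PSD, and $\operatorname{tr}(TR)$ differs negligibly from the acceptance probability.*
2. *For every operator $Y$ on a set $U$ of slots and every $0\preceq T'\preceq\Gamma$,*
$$|\operatorname{tr}(T'(Y\otimes R_{-U}))|\le d^{|U|}\|Y\|.$$

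*Proof.* Let $\xi$ be the expectation of $\prod_i\max(1,\|\mathbf X_i\|)$ restricted to the complement of the good event. We have $\|\mathbf X_i\|\le D^{O(1)}(1+\boldsymbol\chi)$, where $\boldsymbol\chi$ is the sum of the squared moduli of at most $3D^2$ Gaussian entries. So by Cauchy–Schwarz, $\xi\le e^{-\Omega(d_{\rm in})}(Dn)^{O(n)}$. By (5), it follows that $(8d)^n\xi\le e^{-\Omega(d_{\rm in})}$.

Consequently $R_U\succeq(\tfrac12(8d)^{-n}-\xi)I\succeq0$. Also $\operatorname{tr}T\le\operatorname{tr}\Gamma=d^n$, so the complement of the good event contributes at most $d^n\xi$ to $|\operatorname{tr}(TR)|$. Its probability is negligible too, which proves part 1.

For part 2, the functional $Y\mapsto\operatorname{tr}(T'(Y\otimes R_{-U}))$ is positive, so its norm is its value at the identity. That value is at most $d^{|U|}$, by (T1) with $I/d$ in the slots of $U$. $\square$

### 4.2 Reduction to two queries

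For $e\in E$, list the unconjugated slot first and define
$$S_e=C\otimes\overline C+q_e\Omega.$$
Since $C\otimes\overline C\succeq I/(4d^2)$ and $\Omega\succeq-I/d^2$,
$$S_e\succeq\tfrac12\,C\otimes\overline C\succeq I/(8d^2).\tag{10}$$
Tracing both outputs out of $S_e$ gives $I$.

**Theorem 4.3 (Two-query criterion).** *Assume (5). Consider ensembles indexed by $t\in[0,1]$, in which only the vectors $s_i$ depend on $t$ and every $q_e$ is affine in $t$, with derivative $\dot q_e$. Let $0\le F\le1$. Suppose that for every $t$ and every $e\in E$ there is an operator $K_e$ with*
$$K_e+K_e^\dagger=\dot q_e\Omega,\qquad\operatorname{tr}_\star K_e=0,\qquad\operatorname{tr}_\star(K_eS_e^{-1}K_e^\dagger)\preceq F\operatorname{tr}_\star S_e.\tag{11}$$
*Then the acceptance probabilities at $t=0$ and $t=1$ differ by at most $\sqrt{2nF}+1/6$.*

The proof uses the following lemma. For $Y$ acting on the $\mathsf O$ and $\mathsf A$ registers of $e$, write $[Y]_e=Y\otimes\Phi_e\otimes R_{-e}$. Write $X\approx X'$ if $\operatorname{tr}(T'(X-X'))$ is negligible for all $0\preceq T'\preceq\Gamma$.

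**Lemma 4.4.** *For each $e\in E$, let $L_e$ act on the $\mathsf O$ and $\mathsf A$ registers of $e$, with $\|L_e\|\le3d^2$. Let $\Lambda=\sum_{e\in E}L_e\otimes\Phi_e$. Then $\Lambda R\approx\sum_e[L_eS_e]_e$, and*
$$\Lambda R\Lambda^\dagger\approx\sum_e[L_eS_eL_e^\dagger]_e+\sum_{e\cap f=\emptyset}L_eS_e\otimes S_fL_f^\dagger\otimes\Phi_e\otimes\Phi_f\otimes R_{-(e\cup f)}.$$

*Proof.* We start with the second claim. There are at most $n^4$ choices of $e,f\in E$, so it suffices to treat one product $(L_e\otimes\Phi_e)R(L_f\otimes\Phi_f)^\dagger$. Group the partitions in (4) according to their blocks that meet $e\cup f$. This gives
$$R=\sum_{\mathcal U}\kappa_{\mathcal U}\otimes R_{-\bigcup\mathcal U},$$
where $\mathcal U$ ranges over families of disjoint sets that together cover $e\cup f$ and each meet it. Such a family has at most four members.

By Lemma 4.2, the term indexed by $\mathcal U$ contributes at most $9d^4\prod_{U\in\mathcal U}w(U)$ to the trace against $T'$. These bounds sum to $(nd)^{O(1)}$. The families containing a minor set contribute at most $\eta\,(nd)^{O(1)}$, so we may discard them.

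If two pairs $g,e$ share exactly one slot, then $\Phi_e\Phi_g\Phi_e=\Phi_e/b^2$, so $\|\Phi_e\Phi_g\|=1/b$. If $\mathcal U$ contains $g\in E$, then $\kappa_{\mathcal U}=\Phi_g\kappa_{\mathcal U}\Phi_g$ by (8). So if such a $g$ shares exactly one slot with $e$ or with $f$, the bound for $\mathcal U$ improves by a factor of $b$. We discard these families as well.

The remaining families contain only singletons and possibly $e$ and $f$. There are three cases.

- If $e=f$, the two remaining families sum to $[L_eS_eL_e^\dagger]_e$.
- If $e$ and $f$ are disjoint, the four remaining families sum to the stated cross term.
- If $|e\cap f|=1$, only the family of singletons remains. Its cumulant acts as the identity on the $\mathsf B$ registers, so the term contains the factor $\Phi_e\Phi_f$ and is negligible.

For the first claim, expand around $e$ alone and discard the same kinds of families. The two that remain sum to $[L_eS_e]_e$. $\square$

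*Proof of Theorem 4.3.* Fix $t$, and let $\pi_e=\operatorname{tr}(\Gamma[S_e]_e)$. We first prove the monogamy bound. For a slot $j$, apply Lemma 4.4 to $\Lambda_j=\sum_{e\in E:\,j\in e}\Phi_e$. No two of these pairs are disjoint, and $R\succeq0$, so
$$0\le\operatorname{tr}\big(\Gamma(I-\Lambda_j)R(I-\Lambda_j)\big)=1-\sum_{e\in E:\,j\in e}\pi_e+\text{negligible}.$$
Summing over $j$ gives
$$\sum_{e\in E}\pi_e\le n/2+\text{negligible}.\tag{12}$$

Next let $L_e=K_eS_e^{-1}$. By (11), tracing both outputs out of $K_eS_e^{-1}K_e^\dagger$ gives at most $FI$. So by (10) and (1),
$$\|L_e\|^2\le8d^2\|K_eS_e^{-1}K_e^\dagger\|\le8d^4,$$
and Lemma 4.4 applies to $\Lambda=\sum_eL_e\otimes\Phi_e$.

Only second cumulants depend on $t$, so (4) gives $\dot R=\sum_e\dot\kappa_e\otimes R_{-e}$, summed over all pairs. The pairs outside $E$ contribute negligibly, by (8) and Lemma 4.2. Hence
$$\dot R\approx\sum_{e\in E}[K_e+K_e^\dagger]_e\approx\Lambda R+R\Lambda^\dagger.$$
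By Cauchy–Schwarz and $\operatorname{tr}(TR)\le\operatorname{tr}(\Gamma R)=1$,
$$|\operatorname{tr}(T\Lambda R)|^2\le\operatorname{tr}(TR)\operatorname{tr}(T\Lambda R\Lambda^\dagger)\le\operatorname{tr}(\Gamma\Lambda R\Lambda^\dagger).$$

Expand the right side using Lemma 4.4. Each cross term vanishes by (T2), because $\operatorname{tr}_\star(K_e\otimes K_f^\dagger)=0$. For a diagonal term, (11) shows that $FS_e-K_eS_e^{-1}K_e^\dagger$ has the same $\operatorname{tr}_\star$ as some PSD operator. So by (T2), that term is at most $F\pi_e$. With (12), we obtain
$$|\operatorname{tr}(T\dot R)|^2\le2nF+\text{negligible}.$$
Integrate over $t$ and apply part 1 of Lemma 4.2 at both endpoints. $\square$

## 5 Lower bounds in the large-input regime

A correct tester has acceptance probabilities at least $1/3$ apart on yes and no instances. Theorem 4.3 therefore forces $nF\ge1/72$ or $n>b^{c_1}/d$. In all of our applications $b\ge d_{\rm in}/(2d^4)$. For large enough $c$ in Definition 1.1, the quantity $b^{c_1}/d$ then exceeds both $d^4/\varepsilon^4$ and $d_{\rm in}^{c_1/2}$. So to apply the theorem it remains only to bound $F$.

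### 5.1 Lower bounds for the completely depolarizing channel

Here $a=1$ and $C=I/d$, and testers are adaptive. Note that $\operatorname{tr}_\star\Omega=0$ and $\operatorname{tr}_\star S_e=I/d$.

*Proof of the lower bound in Theorem 1.2, and of Proposition 1.7.* Take $q=0$ and $s_i=(\sqrt t,0)$. At $t=0$ the blackbox is completely depolarizing. At $t=1$ it is $\varepsilon$-far from that channel, by (6). We have $q_e=tp$, and we choose $K_e=p\Omega/2$. Since $\operatorname{tr}_\star\Omega^2=(1-d^{-2})I/d$, (10) gives
$$\operatorname{tr}_\star(K_eS_e^{-1}K_e^\dagger)\preceq2p^2d^2\cdot I/d.$$
So (11) holds with $F=2p^2d^2=O(\varepsilon^4/d^2)$.

If there are no conjugate queries, then $E$ is empty and we may take $F=0$. This forces $n>d_{\rm in}^{c_1/2}$. $\square$

*Proof of the lower bound in Theorem 1.5.* We match moments, as in classical lower bounds for tolerant testing [Val11]. Consider two ensembles.

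- The first has $q=0$ and $s_i=(1,0)$. By (6), its channels are at distance at least $\varepsilon$ from $\mathcal N$.
- The second has $q=p$ and $s_i=0$. This value of $q$ is admissible in the large-input regime. By (7), its channels are within distance $300p=c'\varepsilon^2/d^2$ of $\mathcal N$, where $c'=300\cdot24^2$.

Mark quantities of the second ensemble with a prime. The two ensembles have the same cumulants of orders one and two, and the first has no others. So by (4),
$$R'-R=\sum_{\mathcal U}\kappa'_{\mathcal U}\otimes R_{-\bigcup\mathcal U},$$
where $\mathcal U$ ranges over nonempty families of disjoint sets of size at least three. If (5) holds, then Lemma 4.2 and (9) give $|\operatorname{tr}(T(R'-R))|\le e^{\eta'}-1$, which is negligible. A correct tester must therefore violate (5), so $n>d_{\rm in}^{c_1/2}$. $\square$

### 5.2 Lower bound for equality testing

*Proof of the lower bound in Theorem 1.4.* Again take $a=1$ and $C=I/d$, but now let $q=10^{-4}$. Use $s_i=(1,0)$ for queries to $\mathcal M_1$ or its conjugate, and $s_i=(t,\sqrt{1-t^2})$ for queries to $\mathcal M_2$ or its conjugate. At $t=1$ the two channels are equal. At $t=0$ they differ by $\sqrt p\,(\mathbf Z_1-\mathbf Z_2)$, so they are $\varepsilon$-far apart.

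Each $q_e$ is $q+p$ or $q+tp$. Choose $K_e=\dot q_e\Omega/2$. The operator $S_e=q_e\Phi_d+(1-q_e)I/d^2$ commutes with $\Omega$. It is at least $q$ on the range of $\Phi_d$ and at least $1/(2d^2)$ on the complement. Hence
$$\Omega S_e^{-1}\Omega\preceq\Phi_d/q+2I/d^2,\qquad\operatorname{tr}_\star(\Omega S_e^{-1}\Omega)\preceq(1/q+2)\,I/d.$$
So (11) holds for adaptive testers with $F=O(p^2)=O(\varepsilon^4/d^4)$. $\square$

### 5.3 Lower bound without adaptivity

*Proof of the lower bound in Theorem 1.3.* We first assume that $d=2^\ell$, and that $d_{\rm in}$ is a multiple of the number $a\le d^4$ defined below. Here $\operatorname{tr}_\star$ traces out both outputs $\mathsf{OO}'$ of a pair, so $\operatorname{tr}_\star S_e=I$.

**The target.** There are Clifford unitaries $V_1,\dots,V_m$ on $\ell$ qubits, with $m\le d^3$, having the following property [CLLW16]. For each non-identity Pauli string $P$ and uniform $\mathbf x$, the operator $V_{\mathbf x}PV_{\mathbf x}^\dagger$ is, up to sign, a uniform non-identity Pauli string. (Take one Clifford for each element of $\mathrm{SL}_2(\mathbb F_d)$, which acts symplectically and transitively on nonzero vectors.)

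Let $\mathsf A=\mathbb C^d\otimes\mathbb C^m$, so that $a=dm$. For $0\le k\le\ell$, consider the channel that measures the second factor to obtain $x$, depolarizes all but the first $k$ qubits of the first factor, and outputs that factor conjugated by $V_x$. Writing $\mathcal P_k$ for the Pauli strings supported on the first $k$ qubits, its Choi operator is
$$C_k=\frac1d\sum_{P\in\mathcal P_k}\sum_{x=1}^mV_xPV_x^\dagger\otimes\overline P\otimes|x\rangle\langle x|.$$
We have $C_0=I/d$. Also $C_k^2=(4^k/d)C_k$, because $4^{-k}\sum_{P\in\mathcal P_k}P\otimes\overline P$ is a projection. The target is $C\otimes I_{\mathsf B}$, where
$$C=\frac12C_0+\frac1{2\ell}\sum_{k=1}^\ell C_k.$$
Take $q=0$ and $s_i=(\sqrt t,0)$. The blackbox equals the target at $t=0$ and is $\varepsilon$-far from it at $t=1$. All $S_e$ equal $S=C\otimes\overline C+tp\Omega$.

**One vector for each scale.** Let $v_k=\sqrt{d/a}\,|C_k\rangle\!\rangle$. Then $v_k^\dagger v_k=4^k$, and
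$$\Omega=v_0v_0^\dagger-(I/d^2)\otimes\Phi_a.$$
By (2), $v_k$ is an eigenvector of $C_k\otimes\overline{C_k}$ with eigenvalue $16^k/d^2$. Hence $C_k\otimes\overline{C_k}\succeq(4^k/d^2)v_kv_k^\dagger$, and by (10),
$$S\succeq\frac1{8\ell^2}\sum_{k=0}^\ell C_k\otimes\overline{C_k}\succeq\sum_{k=0}^\ell\frac{v_kv_k^\dagger}{\alpha_k},\qquad\alpha_k=\frac{8\ell^2d^2}{4^k}.\tag{13}$$

The vectors $|P,x\rangle=d^{-1/2}|\overline P\rangle\!\rangle|xx\rangle$ on $\mathsf{AA}'$ are orthonormal, and
$$v_k=\frac1{\sqrt m}\sum_{P\in\mathcal P_k}\sum_x\frac{|V_xPV_x^\dagger\rangle\!\rangle}{\sqrt d}\otimes|P,x\rangle.$$
For $1\le k\le\ell$, let $y_k=v_k-v_{k-1}$. The choice of the $V_x$ gives
$$\operatorname{tr}_{\mathsf{AA}'}v_kv_k^\dagger=\Phi_d+\frac{4^k-1}{d^2-1}(I-\Phi_d),\qquad\operatorname{tr}_{\mathsf{AA}'}y_ky_k^\dagger=\frac{3\cdot4^{k-1}}{d^2-1}(I-\Phi_d).$$
So across $\mathsf{OO}':\mathsf{AA}'$, the Schmidt coefficients of $v_k$ are at most 1, and those of $y_k$ are at most $2^k/d$. Let $Q_k$ project onto the span of the $|P,x\rangle$ with $P\in\mathcal P_k\setminus\mathcal P_{k-1}$. These projections are mutually orthogonal, and
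$$\operatorname{tr}_\star v_kv_k^\dagger\preceq I,\qquad\operatorname{tr}_\star y_ky_k^\dagger\preceq(4^k/d^2)\,Q_k.\tag{14}$$

**The choice of $K$.** Condition (11) leaves us free to choose the anti-Hermitian part of $K$. We use this freedom to link consecutive scales:
$$K_0=\frac12v_0v_0^\dagger+\frac12\sum_{k=1}^\ell\big(v_{k-1}v_k^\dagger-v_kv_{k-1}^\dagger\big)=\frac12\sum_{k=0}^\ell u_kv_k^\dagger.$$
Here $u_0=-y_1$, $u_k=-y_k-y_{k+1}$ for $0<k<\ell$, and $u_\ell=v_{\ell-1}$. Clearly $K_0+K_0^\dagger=v_0v_0^\dagger$.

Let $\Xi$ be the matrix with columns $v_k/\sqrt{\alpha_k}$. Then (13) says that $\Xi\Xi^\dagger\preceq S$, or equivalently $\Xi^\dagger S^{-1}\Xi\preceq I$. Therefore $K_0S^{-1}K_0^\dagger\preceq\frac14\sum_k\alpha_ku_ku_k^\dagger$. Using $(y+y')(y+y')^\dagger\preceq2yy^\dagger+2y'y'^\dagger$ and (14),
$$\operatorname{tr}_\star(K_0S^{-1}K_0^\dagger)\preceq\frac12\sum_{k=1}^\ell(\alpha_{k-1}+\alpha_k)\frac{4^k}{d^2}Q_k+\frac{\alpha_\ell}4I\preceq22\ell^2I.$$

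It remains to cancel $\Theta=\operatorname{tr}_\star K_0$. The norm of $\operatorname{tr}_\star uv^\dagger$ is at most the product of the largest Schmidt coefficients of $u$ and $v$. So
$$\|\Theta\|\le\frac12\Big(1+2\sum_{k=1}^\ell\frac{2^k}d\Big)\le\frac52.$$
Let $K_1=(I/d^2)\otimes\Theta$. By (10), $\operatorname{tr}_\star(K_1S^{-1}K_1^\dagger)\preceq8\,\Theta\Theta^\dagger\preceq50I$.

Finally, set $K=p(K_0-K_1)$. Then $\operatorname{tr}_\star K=0$. Since $\Theta+\Theta^\dagger=\operatorname{tr}_\star v_0v_0^\dagger=\Phi_a$, we also have $K+K^\dagger=p\Omega$. Moreover
$$\operatorname{tr}_\star(KS^{-1}K^\dagger)\preceq2p^2(22\ell^2+50)I\preceq144p^2\ell^2I.$$
So (11) holds with $F=O(\varepsilon^4\log^2d/d^4)$, as required.

For general dimensions, use this construction with $\ell=\lfloor\log d\rfloor$, $b=\lfloor d_{\rm in}/a\rfloor$ and proximity parameter $2\varepsilon$, and then pad. $\square$

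### 5.4 Real channels

*Proof of Corollary 1.6.* The upper bounds are immediate, because a real channel is its own conjugate.

For the lower bounds, let $|y\rangle=(|0\rangle+i|1\rangle)/\sqrt2$. Given $\mathcal M$, define a channel $\widehat{\mathcal M}$ with one extra input qubit. It measures that qubit in the basis $\{|y\rangle,|\overline y\rangle\}$, and applies $\mathcal M$ or $\overline{\mathcal M}$ to the rest according to the outcome. Its Choi operator is
$$C_{\mathcal M}\otimes|\overline y\rangle\langle\overline y|+\overline{C_{\mathcal M}}\otimes|y\rangle\langle y|.$$
This is real, and the map $\mathcal M\mapsto\widehat{\mathcal M}$ preserves ACID distances. A query to $\widehat{\mathcal M}$ can be simulated by parallel queries to $\mathcal M$ and $\overline{\mathcal M}$, one of which receives a dummy input.

A tester for real channels therefore gives a conjugate-query tester for arbitrary channels with half the input dimension. The number of queries doubles, and non-adaptivity is preserved. Odd input dimensions are handled by padding, which preserves realness. $\square$
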